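# Sharp Last-Iterate Rates for Distributed Resource Allocation Over Random Networks Without Smoothness or Strict Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Lei and Hong proved that a stochastic approximation (SA) algorithm for distributed resource allocation (RA) converges almost surely over random networks with noisy channels. They assumed smooth strictly convex costs and noise of finite variance. We study their recursion for nonsmooth convex costs, arbitrary closed convex local constraints, and noise with a finite moment of order $p\in(1,2]$. Each agent may multiply its step size by a constant gain. We give a necessary and sufficient condition for convergence, and two rates. For $p=2$ and unequal gains, the mean-square KKT residual of the last iterate is $O(\log k/\sqrt k)$, and no square-summable step size improves the exponent. Under an error bound that covers linear and convex quadratic programs, the distance to the solution set is $O(k^{-(1-1/p)})$ in probability. This order is optimal even for centralized methods.

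## 1. Introduction

In an RA problem, agents divide a common resource so as to minimize the sum of their private costs. In applications such as demand response, gradients and resources are measured with error, links fail at random, and messages are corrupted. The current iterate is the allocation in use, so guarantees for the last iterate matter.

Yi, Lei and Hong [1] handled all these uncertainties with one primal-dual SA recursion. Their main result [1, Theorem 3.5] is almost sure convergence for strictly convex costs with Lipschitz gradients, under a constraint qualification on the local sets. It gives no rate.

Later work provides rates in neighboring settings. Lei, Chen and Fang [2] proved asymptotic normality for a similar recursion on unconstrained consensus problems. Doan and Beck [3] treated convex RA with noisy resources, but with exact messages and exact local minimization. Their $O(\log k/\sqrt k)$ rate concerns the dual value at averaged multipliers. For smooth strongly convex consensus problems on noisy unbalanced digraphs, a network class not covered here, Wang, Wang and Cao [4] obtained a squared error of nearly $O(k^{-1/3})$.

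Methods for general monotone operators are also relevant. Kim and Alacaoglu [5] recently proved a last-iterate mean-square residual of $O(k^{-1/2})$ for an anchored single-sample method. They also discuss faster methods that use two-point oracles or inner loops. Under an error bound and without constraints, Hsieh et al. [6] proved a mean-square rate of $O(k^{-1/3})$ for an extragradient method, and $O(1/k)$ for affine operators. Both papers require a Lipschitz operator.

Without strict convexity, the obstacle for the plain recursion is that its mean dynamics can oscillate [7, 8]. Wang and Chizat [9] showed that partial curvature generically removes such oscillations, locally, in smooth games. The damping of coupled oscillators by unequal frequencies is also classical [10]. We prove a global quantitative form of this effect that is uniform over nonsmooth convex costs (Lemma 3.2). It leads to the following contributions.

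(i) If the gains are not all equal and $p=2$, the last iterate has mean-square KKT residual $O(\log k/\sqrt k)$ for a suitable step size. This is the exponent of [5], without smoothness or anchoring. We prove a matching lower bound for the recursion (Theorem 3.8).

(ii) Under an error bound, the last iterate attains the minimax order $k^{-(1-1/p)}$. For $p=2$ the squared distance is thus of order $1/k$, even for degenerate linear programs (Theorem 3.9).

(iii) Convergence holds unless the gains are all equal and some bundle of resources can be traded between every two agents without loss of optimality. In that case it can fail (Theorem 3.7). In particular, the unmodified algorithm of [1] converges as soon as one agent's optimal allocation is unique.

Section 2 states the model, Section 3 contains the analysis, Section 4 treats demand response, and Section 5 concludes. Quoted results are collected in the Appendix.

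## 2. Problem Formulation and Algorithm

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $col$ for stacking, and $e_i$ for the coordinate vectors. The symbols $P_\Omega$, $N_\Omega$ and $\partial$ denote projection, normal cone and subdifferential. The constant $C$ may change from line to line.

### 2.1. Problem Formulation

A group of $n\ge2$ agents must solve
$$
\min_{x_1,\dots,x_n\in\mathbf R^m}\ \sum_i f_i(x_i)\quad\text{subject to}\quad \sum_i x_i=\sum_i d_i,\quad x_i\in\Omega_i. \tag{1}
$$
Let $F_i$ equal $f_i$ on $\Omega_i$ and $+\infty$ elsewhere. The KKT system is
$$
\lambda^*\in\partial F_i(x_i^*)=\partial f_i(x_i^*)+N_{\Omega_i}(x_i^*)\ \text{ for all } i,\qquad \sum_i x_i^*=\sum_i d_i. \tag{2}
$$

**Assumption 1.** Each $f_i:\mathbf R^m\to\mathbf R$ is convex, and each $\Omega_i$ is closed and convex. There is a constant $c_0$ with $|g|\le c_0(1+|x|)$ for all $x\in\Omega_i$ and $g\in\partial f_i(x)$. System (2) has a solution.

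A solution of (2) is also used in [1], at the start of the proof of its Theorem 3.1. If (1) is solvable, one exists under Slater's condition or when all $\Omega_i$ are polyhedral.

At time $k$, agent $i$ hears agent $j$ with a random weight $a_{ij}(k)\in[0,1]$. Let $L(k)$ be the Laplacian of this graph, and let $\mathcal F_k$ be the history before step $k$.

**Assumption 2.** $\mathbb E[L(k)\mid\mathcal F_k]=\bar L$, where $\bar L$ is deterministic and symmetric and its second smallest eigenvalue is positive.

### 2.2. SA-based Distributed Algorithm

Agent $i$ fixes a gain $\gamma_i>0$. With an $\mathcal F_k$-measurable subgradient $g_i(k)\in\partial f_i(x_i(k))$, it computes
$$
\begin{aligned}
x_i(k+1)&=P_{\Omega_i}\big(x_i(k)+\gamma_i\alpha_k[\lambda_i(k)-g_i(k)-\nu_i(k)]\big),\\
\lambda_i(k+1)&=\lambda_i(k)+\gamma_i\alpha_k[d_i+\delta_i(k)-x_i(k)-u^\lambda_i(k)-u^z_i(k)],\\
z_i(k+1)&=z_i(k)+\gamma_i\alpha_k u^\lambda_i(k),
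\end{aligned}\tag{3}
$$
where
$$
u^\lambda_i(k)=\sum_j a_{ij}(k)[\lambda_i(k)-\lambda_j(k)-\zeta_{ij}(k)],\qquad
u^z_i(k)=\sum_j a_{ij}(k)[z_i(k)-z_j(k)-\epsilon_{ij}(k)].
$$
Here $\nu_i,\delta_i$ are observation noises and $\zeta_{ij},\epsilon_{ij}$ are channel noises. For $\gamma_i\equiv1$ and differentiable costs, (3) is exactly the algorithm of [1].

Let $X,\Lambda,Z,D$ stack the $x_i,\lambda_i,z_i,d_i$, and put $S=col\{X,\Lambda,Z\}$. Set $\zeta_i=\sum_ja_{ij}\zeta_{ij}$ and $\epsilon_i=\sum_ja_{ij}\epsilon_{ij}$.

**Assumption 3.** There is $p\in(1,2]$ such that, given $\mathcal F_k$, each of $\nu_i(k),\delta_i(k),\zeta_i(k),\epsilon_i(k)$ has mean zero and $p$-th moment at most $c_0(1+|S(k)|^p)$.

The step sizes are deterministic and satisfy
$$
\alpha_k>0,\qquad t_k:=\sum_{l<k}\alpha_l\to\infty,\qquad \sum_k\alpha_k^p<\infty. \tag{4}
$$
The initial state has a finite $p$-th moment and lies in $\Phi=\prod_i\Omega_i\times\mathbf R^{2mn}$. Any deterministic initial state has these properties after one step. Assumptions 1–3 and (4) are in force from now on. The graph and noise assumptions of [1] imply Assumptions 2 and 3 with $p=2$.

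**Definition 2.1.** Let $W\subset\mathbf R^{mn}$ be the span of the differences of optimal allocations of (1). A vector $v\ne0$ in $\mathbf R^m$ is a *free direction* if $(e_i-e_j)\otimes v\in W$ for all $i\ne j$. The system is *resonant* if all gains are equal and a free direction exists.

**Remark 2.2.** There is no free direction if some agent's optimal allocation is unique, for example if one $f_i$ is strictly convex. Agents that draw their gains independently from a continuous distribution avoid resonance on every problem, with probability one.

## 3. Convergence Analysis

Lemmas 3.1–3.4 concern the mean dynamics, and Lemma 3.2 is the central estimate. Lemmas 3.5 and 3.6 compare the iterates with these dynamics. Theorem 3.7 characterizes convergence, and Theorems 3.8 and 3.9 give the rates.

Put $\mathbf L=\bar L\otimes I_m$, $F(X)=\sum_iF_i(x_i)$ and
$$
\mathcal A(S)=col\{\partial F(X)-\Lambda,\ \ X-D+\mathbf L(\Lambda+Z),\ \ -\mathbf L\Lambda\}.
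$$
This is a subdifferential plus a monotone affine map, so it is maximal monotone, with domain $\Phi$. Let $\Gamma$ be the diagonal matrix that multiplies all variables of agent $i$ by $\gamma_i$. We measure states, and distances between them, in the norm $\|S\|^2=S^T\Gamma^{-1}S$. In the associated inner product $\langle\cdot,\cdot\rangle_\Gamma$, the operator $\Gamma\mathcal A$ is maximal monotone and $P_\Phi$ is still the projection onto $\Phi$.

By Theorem A.1, the inclusion $\dot S\in-\Gamma\mathcal A(S)$ generates a nonexpansive flow $\Psi_t$ on $\Phi$. Along a trajectory, $g_i:=\lambda_i-\dot x_i/\gamma_i$ belongs to $\partial F_i(x_i)$ for almost every $t$. The *differences* $(x,\lambda,z,g)$ between two trajectories, started at $S$ and $Y$, satisfy
$$
\dot x_i=\gamma_i(\lambda_i-g_i),\qquad
\dot\lambda_i=-\gamma_i\big(x_i+(\mathbf L\lambda)_i+(\mathbf Lz)_i\big),\qquad
\dot z_i=\gamma_i(\mathbf L\lambda)_i. \tag{5}
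$$
Differentiating their squared distance gives
$$
\int_0^\infty\Big(\sum_i\langle g_i,x_i\rangle+\lambda^T\mathbf L\lambda\Big)dt\le\tfrac12\|S-Y\|^2, \tag{6}
$$
and every term of the integrand is nonnegative.

Let $\mathcal E=\mathcal A^{-1}(0)$ and $J=(I+\Gamma\mathcal A)^{-1}$. Define the KKT residual and an auxiliary measure of motion by
$$
\operatorname{Res}(S)=\|S-J(S)\|,\qquad \rho(S)=\Big(\int_0^1\|\Psi_hS-S\|^2dh\Big)^{1/2}.
$$
By Theorem A.1, $\operatorname{Res}$ is 1-Lipschitz and vanishes exactly on $\mathcal E$. Also $\operatorname{Res}(S)\le\|\Gamma y\|$ for $y\in\mathcal A(S)$, because $S=J(S+\Gamma y)$. Since $S-J(S)\in\Gamma\mathcal A(J(S))$, the residual controls the resource imbalance and the disagreement of the multipliers:
$$
\Big|\sum_i(x_i-d_i)\Big|+|\mathbf L\Lambda|\le C\operatorname{Res}(S).
$$
We say that the *error bound* holds if there are $\kappa,r_0>0$ such that
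$$
\operatorname{dist}(S,\mathcal E)\le\kappa\operatorname{Res}(S)\qquad\text{whenever } S\in\Phi,\ \operatorname{dist}(S,\mathcal E)\le r_0. \tag{EB}
$$
It is assumed only where stated.

**Lemma 3.1.** (a) $\mathcal E$ is nonempty, closed and convex. Its $X$-components are exactly the optimal allocations, and each of them solves (2) with every multiplier $\lambda^*$.

(b) The function $\rho$ is 2-Lipschitz on $\Phi$ and nonincreasing along the flow. Moreover,
$$
\sup_{0\le h\le1}\|\Psi_hS-S\|\le3\rho(S),\qquad \operatorname{Res}(S)\le4\rho(S).
$$

**Proof.** (a) The kernel of $\mathbf L$ consists of the vectors $\mathbf 1\otimes\lambda$, and its range consists of the vectors whose blocks sum to zero. Hence $\mathcal E$ is the set of states $col\{X^*,\mathbf 1\otimes\lambda^*,Z^*\}$ satisfying (2) and $\mathbf LZ^*=D-X^*$. Every solution of (2) admits such a $Z^*$.

Given a solution of (2), each $x_i^*$ minimizes $F_i-\langle\lambda^*,\cdot\rangle$. On feasible allocations, the sum of these functions differs from the cost by a constant. So a feasible allocation is optimal exactly when it solves (2) with this $\lambda^*$. Closedness and convexity follow from Theorem A.1.

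(b) The first two claims follow from nonexpansiveness. Put $\ell(h)=\|\Psi_hS-S\|$. Then $\ell(h)\le\ell(s)+\ell(|h-s|)$, and integration over $s\in[0,1]$ gives $\ell(h)\le3\rho(S)$.

Let $P=J(S)$ and $y=S-P\in\Gamma\mathcal A(P)$. By monotonicity,
$$
\langle y,\Psi_1S-S\rangle_\Gamma\le\tfrac12\|\Psi_1S-P\|^2-\tfrac12\|y\|^2\le-\int_0^1\langle y,\Psi_hS-P\rangle_\Gamma\,dh\le-\|y\|^2+\|y\|\rho(S).
$$
Thus $\|y\|\le\ell(1)+\rho(S)\le4\rho(S)$. ∎

The next lemma compares two arbitrary trajectories. The coefficient one in front of $\rho(Y)$ is what later allows it to be iterated.

**Lemma 3.2.** Suppose the gains are not all equal. There is $C$, depending only on $n$, $\bar L$ and the gains, such that for all $S,Y\in\Phi$ and $t>0$,
$$
\rho(\Psi_tS)\le\rho(Y)+\frac{C}{\sqrt t}\big(\|S-Y\|+\rho(Y)\big). \tag{7}
$$

**Proof.** Put $r=\|S-Y\|+\rho(Y)$ and $\Delta(t)=\Psi_tS-\Psi_tY=col\{x,\lambda,z\}$, so that $\|\Delta(t)\|\le r$. Let $g$ be as in (5).

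*Step 1: $g_i$ and $x_i$ are nearly orthogonal at all short time lags.* Take four pairs $(x^a,g^a)$ in the graph of $\partial F_i$. The Bregman divergence $B_{ab}=F_i(x^a)-F_i(x^b)-\langle g^b,x^a-x^b\rangle$ lies between $0$ and $\langle g^a-g^b,x^a-x^b\rangle$. Expansion gives
$$
\langle g^1-g^2,x^3-x^4\rangle=B_{41}-B_{31}+B_{32}-B_{42}.
$$
Apply this identity along the trajectories started at $\Psi_sS,\Psi_sY,\Psi_{s'}S,\Psi_{s'}Y$, where $s,s'\in[0,1]$. These four points lie within $3r$ of $Y$, by Lemma 3.1. So (6), applied to each pair of them, yields
$$
\int_0^\infty|\langle g_i(t+s),x_i(t+s')\rangle|\,dt\le Cr^2. \tag{8}
$$

*Step 2: localization.* Fix $T\ge1$. Let $\chi$ be the continuous function that equals $1$ on $[1,T+1]$, vanishes outside $[0,T+2]$, and is linear on the two remaining intervals. Multiply $x,\lambda,z,g$ by $\chi$, keep their names, and regard them as functions on $\mathbf R$.

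Equations (5) now hold up to the error $\dot\chi\Delta$, whose $L^1$ and $L^2$ norms are at most $Cr$. The pairing of this error with any function bounded by $Cr$ is therefore $O(r^2)$.

Write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\mathbf R)$. For functions, $O(r)$ refers to this norm. No constant below depends on $T$. By (5) and (6),
$$
\mathbf L\lambda=O(r),\qquad \lambda_i-\lambda_1=O(r),\qquad \dot z=O(r). \tag{9}
$$
By (8), for any fixed finite signed measures $\mu,\mu'$ on $[-\frac12,\frac12]$,
$$
(\mu*g_i,\ \mu'*x_i)=O(r^2). \tag{10}
$$

*Step 3: the smoothed functions.* Fix $\eta\in(0,\frac12]$ with $\eta^2\max_i\gamma_i^2\le\frac12$. Fix an even smooth probability density $\varphi$ supported in $[-\eta,\eta]$, and write $\tilde w=\varphi*w$.

Smooth the first equation of (5), differentiate it $a$ times, and pair it with $\tilde x_i^{(a+1)}$. By (10) and integration by parts,
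$$
\|\tilde x_i^{(a+1)}\|_2^2=-\gamma_i\big(\tilde\lambda_i^{(a+1)},\tilde x_i^{(a)}\big)+O(r^2),\qquad a=0,1. \tag{11}
$$
The second equation of (5), together with (9), gives
$$
\gamma_i\tilde x_i^{(a)}=-\tilde\lambda_i^{(a+1)}+O(r)=-\tilde\lambda_1^{(a+1)}+O(r),\qquad a=1,2. \tag{12}
$$
Put $N=\|\tilde\lambda_1''\|_2$. Equations (11) and (12) with $a=1$ give $\|\tilde x_i''\|_2^2=N^2+O(rN+r^2)$. Hence $\|\tilde x_i''\|_2=N+O(r)$. Then (12) with $a=2$ gives
$$
\gamma_iN=\|\tilde\lambda_1'''\|_2+O(r)\qquad\text{for every } i.
$$
Two of the gains differ, so $N=O(r)$. By (12), $\tilde x'=O(r)$.

Now take $a=0$ in (11), divide by $\gamma_i$, sum over $i$, and eliminate $\tilde x_i$ on the right using the second equation of (5):
$$
\sum_i\frac{\|\tilde x_i'\|_2^2}{\gamma_i}=\sum_i\frac{\|\tilde\lambda_i'\|_2^2}{\gamma_i}+(\tilde\lambda',\mathbf L\tilde\lambda)+(\tilde\lambda',\mathbf L\tilde z)+O(r^2).
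$$
Since $\mathbf L$ is symmetric, $(\tilde\lambda',\mathbf L\tilde\lambda)=0$ and $(\tilde\lambda',\mathbf L\tilde z)=-(\mathbf L\tilde\lambda,\tilde z')=O(r^2)$. Therefore $\tilde\lambda'=O(r)$.

*Step 4: removing the smoothing.* Let $K(s)=-\frac12\int(|u|-|s|)_+\varphi(u)\,du$. This kernel is Lipschitz, is supported in $[-\eta,\eta]$, and has $L^1$ norm at most $\eta^2$. Its second derivative is the Dirac mass at $0$ minus $\varphi$. Thus $w-\tilde w=K'*\dot w$ for Lipschitz $w$. Up to the convolved cutoff error,
$$
x_i-\tilde x_i=\gamma_iK*\dot\lambda_i-\gamma_iK'*g_i.
$$
Pair this with $x_i-\tilde x_i$ and use (10). We get $\|x_i-\tilde x_i\|_2^2\le\gamma_i\eta^2\|\dot\lambda_i\|_2\|x_i-\tilde x_i\|_2+Cr^2$, and so
$$
\|x_i-\tilde x_i\|_2\le\gamma_i\eta^2\|\dot\lambda_i\|_2+Cr.
$$
Next, subtract from the second equation of (5) its smoothed version. Since $z-\tilde z=K'*\dot z=O(r)$ and $\tilde\lambda'=O(r)$, this gives $\dot\lambda_i=-\gamma_i(x_i-\tilde x_i)+O(r)$. By the choice of $\eta$, $\|\dot\lambda_i\|_2\le\frac12\|\dot\lambda_i\|_2+Cr$. Hence $\dot\lambda=O(r)$ and $x-\tilde x=O(r)$.

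*Step 5: conclusion.* The functions $\dot\lambda$, $\dot z$, $\tilde x'$ and $x-\tilde x$ are all $O(r)$. So the increments of $x,\lambda,z$ over any lag $h\in[0,1]$ are $O(r)$. Let $T\to\infty$, and use $\|\Delta\|\le r$ for $t\in[0,1]$, to obtain
$$
\int_0^\infty\|\Delta(t+h)-\Delta(t)\|^2dt\le Cr^2,\qquad 0\le h\le1.
$$
The triangle inequality in $L^2(dh)$ now gives $\int_0^\infty|\rho(\Psi_sS)-\rho(\Psi_sY)|^2ds\le Cr^2$. For $s\le t$, monotonicity of $\rho$ along the flow gives $\rho(\Psi_sS)-\rho(\Psi_sY)\ge\rho(\Psi_tS)-\rho(Y)$. This proves (7). ∎

For equal gains we use *coordinates centered at* an equilibrium $S^*$, that is, differences from the constant trajectory $S^*$. Put
$$
G_i(x)=F_i(x_i^*+x)-F_i(x_i^*)-\langle\lambda^*,x\rangle\ge0.
$$
Then (5) and (6) hold with $g_i\in\partial G_i(x_i)$, and $G_i(x_i)\le\langle g_i,x_i\rangle$.

**Lemma 3.3.** Suppose all gains equal $\gamma$ and there is no free direction. Let $S^*\in\mathcal E$, $S\in\Phi$, $r=\|S-S^*\|$, and
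$$
\omega(R,\eta)=\sup\{\operatorname{dist}(P,\mathcal E):P\in\Phi,\ \|P-S^*\|\le R,\ \operatorname{Res}(P)\le\eta\}.
$$
There is $C$, independent of $S^*$ and $S$, such that for all integers $H\ge2$,
$$
\rho(\Psi_{H^2(H+1)}S)^2\le Cr\Big(\frac r{\sqrt H}+\omega\Big(Cr,\frac{Cr}{\sqrt H}\Big)\Big). \tag{13}
$$

**Proof.** Assume $r>0$ and center at $S^*$. Split $[0,H^2(H+1)]$ into $H^2$ intervals of equal length. By (6), on one of them, say $[s,s+H+1]$, the integral of $\sum_iG_i(x_i)+\lambda^T\mathbf L\lambda$ is at most $r^2/H^2$.

Let $\operatorname{av}$ denote the time average over $[s,s+H]$. Write $w\approx w'$ if $\operatorname{av}|w-w'|^2\le Cr^2/H$. Then $\mathbf L\lambda\approx0$. By (5) and Cauchy–Schwarz, $|z(t)-z(s)|^2\le Cr^2/H$ throughout the interval.

We first show that $\mathbf L\dot\lambda\approx0$. The subgradient inequality gives
$$
\tfrac12\partial_h|x_i(t+h)-x_i(t)|^2\le Cr^2+\gamma G_i(x_i(t)).
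$$
So $\operatorname{av}|x(\cdot+h)-x|^2\le Chr^2$ for $0\le h\le1$. By (5), the same bound holds for $\dot\lambda$. Averaging over $h\in[0,1/H]$ gives $\dot\lambda\approx H(\lambda(\cdot+1/H)-\lambda)$. Applying $\mathbf L$ to the right side gives a function $\approx0$, by the choice of the interval.

Put $u=\frac1n\sum_ix_i$. By (5), $\frac1n\sum_i\dot\lambda_i=-\gamma u$. Consequently
$$
\dot\lambda_i\approx-\gamma u,\qquad x_i\approx u-(\mathbf Lz(s))_i,\qquad |\operatorname{av}u|\le Cr/H. \tag{14}
$$
Averaging the nonincreasing function $\rho(\Psi_tS)^2$ over $[s,s+H-1]$ therefore gives
$$
\rho(\Psi_{H^2(H+1)}S)^2\le C\operatorname{av}|u|^2+Cr^2/H. \tag{15}
$$

Choose a coordinate $u^{(l)}$ of $u$ with the largest mean square. Put $\sigma=(u^{(l)}-\operatorname{av}u^{(l)})/(C_1r)$, where the constant $C_1$ ensures $|\sigma|\le1$. Let $v=\operatorname{av}(\sigma u)$. The $l$-th coordinate of $v$ is the variance of $u^{(l)}$ divided by $C_1r$, so
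$$
\operatorname{av}|u|^2\le Cr|v|+Cr^2/H^2. \tag{16}
$$

Fix $i\ne j$. Define $X^\pm$ by taking the block $\operatorname{av}((1\pm\sigma)x_i)$ for agent $i$, the block $\operatorname{av}((1\mp\sigma)x_j)$ for agent $j$, and the plain average for the others. Write $G(X)=\sum_iG_i(x_i)$. Since $\operatorname{av}\sigma=0$, Jensen's inequality gives $G(X^\pm)\le2r^2/H^3$. By (14), the blocks of $X^\pm$ sum to $O(r/\sqrt H)$, and
$$
X^+-X^-=2(e_i-e_j)\otimes v+O(r/\sqrt H).
$$
Let $Q^\pm$ minimize $G+\frac12|\cdot-X^\pm|^2$. Then $X^\pm-Q^\pm\in\partial G(Q^\pm)$ and $|X^\pm-Q^\pm|^2\le2G(X^\pm)$.

Consider the centered state $col\{Q^\pm,0,-\mathbf L^\dagger Q^\pm\}$, where $\mathbf L^\dagger$ is the pseudoinverse. Its norm is at most $Cr$. Its image under $\mathcal A$ contains
$$
col\{X^\pm-Q^\pm,\ (I-\mathbf L\mathbf L^\dagger)Q^\pm,\ 0\}=O(r/\sqrt H).
$$
It is therefore within $\omega:=\omega(Cr,Cr/\sqrt H)$ of $\mathcal E$. Centered optimal allocations lie in $W$, so
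$$
\operatorname{dist}\big((e_i-e_j)\otimes v,W\big)\le C(r/\sqrt H+\omega).
$$
As there is no free direction, the maximum of the left side over $i\ne j$ is a norm of $v$. Combining this with (15) and (16) proves (13). ∎

**Lemma 3.4.** If the system is not resonant, every trajectory converges to a point of $\mathcal E$. If (EB) also holds, there is $\beta>0$ such that for every $R$ there is $C_R$ with
$$
\operatorname{dist}(\Psi_tS,\mathcal E)\le C_Re^{-\beta t}\operatorname{dist}(S,\mathcal E)\qquad(S\in\Phi,\ \|S\|\le R,\ t\ge0). \tag{17}
$$

**Proof.** We have $\rho(\Psi_tS)\to0$. For unequal gains this follows from (7) with $Y\in\mathcal E$. For equal gains it follows from (13), because $\omega(R,\eta)\to0$ as $\eta\to0$ by compactness. By Lemma 3.1, the bounded trajectory has a cluster point in $\mathcal E$. Its distance to that point is nonincreasing, so it converges.

Assume (EB). Let $S^*$ be the point of $\mathcal E$ nearest to $S$, and let $r=\|S-S^*\|$. For unequal gains, $\rho(\Psi_tS)\le Cr/\sqrt t$. For equal gains and $Cr\le r_0$, the right side of (13) is at most $C'r^2/\sqrt H$.

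In both cases there are $r_1\in(0,r_0]$ and $T_0$, independent of $S$, such that $r\le r_1$ implies
$$
\operatorname{dist}(\Psi_{T_0}S,\mathcal E)\le4\kappa\rho(\Psi_{T_0}S)\le r/2.
$$
The function $\operatorname{dist}(\Psi_tS,\mathcal E)$ is continuous in $S$ and decreases to zero in $t$. By Dini's theorem, all trajectories with $\|S\|\le R$ come within $r_1$ of $\mathcal E$ by a common time. This proves (17) with $\beta=(\log2)/T_0$. ∎

### 3.1. Extended noise property

With $\mathbf L(k)=L(k)\otimes I_m$, algorithm (3) reads
$$
S(k+1)=P_\Phi\big(S(k)-\alpha_k\Gamma(b(k)-\xi(k))\big).
$$
Here $b(k)\in\mathcal A(S(k))$ is the element determined by the subgradients $g_i(k)$, and, with all terms taken at time $k$,
$$
\xi(k)=col\{-\nu,\ \ \delta+\zeta+\epsilon+(\mathbf L-\mathbf L(k))(\Lambda+Z),\ \ (\mathbf L(k)-\mathbf L)\Lambda-\zeta\}.
$$
Assumptions 1–3 give
$$
|b(k)|\le C(1+\|S(k)\|),\quad \mathbb E[\xi(k)\mid\mathcal F_k]=0,\quad \mathbb E[|\xi(k)|^p\mid\mathcal F_k]\le C(1+\|S(k)\|^p). \tag{18}
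$$
The next lemma is a stochastic version of the classical comparison between monotone flows and their discretizations [11]. See [12] for the use of $p$-th powers under infinite variance.

**Lemma 3.5.** For every $\mathcal F_k$-measurable $Y\in\Phi$,
$$
\mathbb E\big[\|S(k+1)-\Psi_{\alpha_k}Y\|^p\mid\mathcal F_k\big]\le\|S(k)-Y\|^p+C\alpha_k^p\big(1+\|S(k)\|^p+\|Y\|^p\big).
$$
If $Y\in\mathcal E$, the term $\|Y\|^p$ can be omitted.

**Proof.** Drop the index $k$ and put $U=S-\alpha\Gamma b-\Psi_\alpha Y$. Monotonicity gives $\frac12\frac d{ds}\|S-\Psi_sY\|^2\le\langle b,S-\Psi_sY\rangle$. Integrating this and expanding $\|U\|^2$, we obtain
$$
\|U\|^2\le\|S-Y\|^2+2\int_0^\alpha\langle b,\Psi_\alpha Y-\Psi_sY\rangle\,ds+\alpha^2\|\Gamma b\|^2.
$$
The trajectory from $Y$ has speed at most $C(1+\|Y\|)$, by Theorem A.1 and Assumption 1. Its speed is zero if $Y\in\mathcal E$. Since $t\mapsto t^{p/2}$ is subadditive,
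$$
\|U\|^p\le\|S-Y\|^p+C\alpha^p(1+\|S\|^p+\|Y\|^p),
$$
without the last term if $Y\in\mathcal E$. Finally, $\|S(k+1)-\Psi_\alpha Y\|\le\|U+\alpha\Gamma\xi\|$, because $\Psi_\alpha Y\in\Phi$. Lemma A.3 and (18) complete the proof. ∎

### 3.2. Stability

**Lemma 3.6.** We have $\sup_k\mathbb E\|S(k)\|^p\le C$ and $\mathbb P(\sup_k\|S(k)\|>R)\le CR^{-p}$. For each $S^*\in\mathcal E$, the sequence $\|S(k)-S^*\|$ converges almost surely. For $j\le k$,
$$
\mathbb E\|S(k)-\Psi_{t_k-t_j}S(j)\|^p\le C\sum_{l=j}^{k-1}\alpha_l^p. \tag{19}
$$

**Proof.** By Lemma 3.5 with $Y=S^*$, the sequence $(1+\|S(k)-S^*\|^p)/\prod_{l<k}(1+C\alpha_l^p)$ is a nonnegative supermartingale. The product converges by (4). The first three claims follow from the supermartingale convergence theorem and maximal inequality.

For (19), apply Lemma 3.5 at each step $l$ with $Y=\Psi_{t_l-t_j}S(j)$, and sum over $l$. The moments of $Y$ are bounded because $\|Y-S^*\|\le\|S(j)-S^*\|$. ∎

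### 3.3. Convergence

**Theorem 3.7.** (a) If the system is not resonant, $S(k)$ converges almost surely and in $L^p$ to a random point of $\mathcal E$. In particular, $X(k)$ converges to an optimal allocation.

(b) Suppose the system is resonant and Assumption 3 holds with $p=2$. For every small $\eta>0$ there is an initial state such that, whenever $\sum_k\alpha_k^2\le\eta^4$,
$$
\mathbb P\Big(\sum_i(x_i(k)-d_i)\not\to0\Big)\ge1-C\eta,
$$
with $C$ independent of $\eta$ and of the step sizes.

**Proof.** (a) Fix $j$. By Lemma 3.4 and dominated convergence, $\Psi_{t_k-t_j}S(j)$ converges in $L^p$ to an $\mathcal E$-valued limit as $k\to\infty$. The right side of (19) tends to zero as $j\to\infty$, uniformly in $k$. So $S(k)$ is Cauchy in $L^p$, and its limit $S_\infty$ lies in $\mathcal E$.

A subsequence converges to $S_\infty$ almost surely. With probability one, $\|S(k)-S^*\|$ converges for all $S^*$ in a countable dense subset of $\mathcal E$, and hence for all $S^*\in\mathcal E$. Taking $S^*=S_\infty$ shows that the whole sequence converges.

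(b) Absorb the common gain into $\alpha_k$. Let $v$ be a free direction of unit length. Center at an equilibrium whose $X^*$ is in the relative interior of the optimal set. For some $c>0$, all the allocations $X^*\pm c(e_i-e_j)\otimes v$ are optimal. Lemma 3.1(a) then gives $G_i(\pm cv)=0$ for every $i$.

In centered coordinates, start from $x_i(0)=\eta v$ and $\lambda(0)=z(0)=0$, with $\eta\le\min\{c,1\}$. The second moments of $S(k)$ are bounded uniformly in $\eta$, by Lemma 3.6.

At step $k$, write $x_i^+=x_i(k+1)$, $y_i=x_i+\alpha_k(\lambda_i-\nu_i)$ and $w_i=y_i-x_i^+$. The projection inequality gives $\langle w_i-\alpha_kg_i,x_i^+\mp cv\rangle\ge0$. Also $\langle g_i,x_i\mp cv\rangle\ge G_i(x_i)\ge0$. Combining these with $2\langle w_i,x_i^+\rangle\le|y_i|^2-|x_i^+|^2$ yields
$$
2c|\langle w_i,v\rangle|\le|y_i|^2-|x_i^+|^2+2\alpha_k|g_i|\,|x_i^+-x_i|.
$$
The last term has expectation $O(\alpha_k^2)$.

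Next, $col\{y,\lambda(k+1),z(k+1)\}=S(k)-\alpha_k(BS(k)-\xi(k))$, where
$$
BS=col\{-\lambda,\ x+\mathbf L(\lambda+z),\ -\mathbf L\lambda\},\qquad \langle BS,S\rangle=\lambda^T\mathbf L\lambda\ge0. \tag{20}
$$
The mean square of this vector is therefore at most $\mathbb E|S(k)|^2+C\alpha_k^2$. Summing over $i$ and telescoping in $k$ gives
$$
\sum_{k,i}\mathbb E|\langle w_i(k),v\rangle|\le C\Big(|S(0)|^2+\sum_k\alpha_k^2\Big)\le C\eta^2. \tag{21}
$$

Define the complex number $\psi(k)=\langle v,\sum_ix_i(k)\rangle+\mathrm i\,\langle v,\sum_i\lambda_i(k)\rangle$. Since $\mathbf 1^T\bar L=0$,
$$
\psi(k+1)=(1-\mathrm i\alpha_k)\psi(k)+\alpha_kM_k-\sum_i\langle w_i(k),v\rangle,
$$
where the $M_k$ are martingale differences with bounded second moments. Put $\Pi_k=\prod_{l<k}(1-\mathrm i\alpha_l)$, so that $|\Pi_k|\ge1$. By (21) and Doob's theorems, $\psi(k)/\Pi_k$ converges almost surely, and
$$
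\mathbb E\sup_k|\psi(k)/\Pi_k-n\eta|\le C\eta^2.
$$
Its limit is therefore nonzero with probability at least $1-C\eta$. The argument of $\Pi_k$ tends to $-\infty$ in steps that tend to zero. On this event $\operatorname{Re}\psi(k)$, which is the resource imbalance in direction $v$, does not tend to zero. ∎

By Remark 2.2, part (a) contains the strictly convex case treated in [1].

### 3.4. Convergence rates

The first rate needs no hypothesis on the problem beyond Assumption 1. Comparing the last iterate with earlier ones over shrinking windows is an idea from the analysis of stochastic gradient descent [13, 14]. Here Lemma 3.2 replaces the descent inequality.

**Theorem 3.8.** Let $p=2$, and suppose the gains are not all equal.

(a) For $j<k$, put $t=t_k-t_j$ and $\bar\alpha=\max_{j\le l<k}\alpha_l$. Then
$$
\mathbb E\operatorname{Res}(S(k))^2\le C\Big(\frac1t+\bar\alpha\log^2(2+t)\Big). \tag{22}
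$$
The constant depends only on $n$, $\bar L$, the gains, $c_0$, and bounds on $|D|$, $\operatorname{dist}(0,\mathcal E)$, $\mathbb E\|S(0)\|^2$ and $\sum_l\alpha_l^2$. In particular, $\alpha_k=1/(\sqrt{k+2}\,\log(k+2))$ satisfies (4) and gives
$$
\mathbb E\operatorname{Res}(S(k))^2=O\Big(\frac{\log k}{\sqrt k}\Big). \tag{23}
$$

(b) Let $m=2$, and fix $\bar L$, the gains and any step sizes satisfying (4). There is $c>0$ with the following property. For every large $k$, there are lines $\Omega_i$ through the origin and a state $S(0)\in\Phi$ with $\|S(0)\|\le1$ such that, for $f_i=0$ and $d_i=0$,
$$
\mathbb E\operatorname{Res}(S(k))^2\ge c/t_k.
$$
Thus (23) is the exact worst-case order for its step size. Square-summability forces $t_k=o(\sqrt k)$, so no step size satisfying (4) achieves $O(k^{-1/2})$ uniformly over these problems.

**Proof.** (a) Let $M=\max\{1,\sup_l\alpha_l\}$. If $t\le4M$, the claim follows from Lemma 3.6. Otherwise set $k_0=j$ and write $T_q=t_k-t_{k_q}$. As long as $T_q>4M$, let $k_{q+1}$ be the first index with $T_{q+1}\le T_q/2$. Then also $T_{q+1}\ge T_q/2-M\ge T_q/4$.

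The construction stops at some $Q\le C\log(2+t)$, and $4M<T_{Q-1}\le16M$. The durations $\tau_q=T_q-T_{q+1}$ satisfy
$$
\tau_0\ge t/2,\qquad \tau_{q-1}\le6\tau_q,\qquad \sum_{q<Q}\tau_q^{-1/2}\le C.
$$
For $1\le q\le Q$, put $Y_q=\Psi_{\tau_{q-1}}S(k_{q-1})$ and $s_q=\|\rho(Y_q)\|_{L^2}$. Lemma 3.2 with $Y\in\mathcal E$ gives $s_1\le C/\sqrt t$.

By (19), $\mathbb E\|S(k_q)-Y_q\|^2\le C\bar\alpha\tau_{q-1}$. Lemma 3.2 with $S=S(k_q)$ and $Y=Y_q$ therefore gives
$$
s_{q+1}\le(1+C\tau_q^{-1/2})s_q+C\sqrt{\bar\alpha},\qquad 1\le q<Q.
$$
The product of the factors is bounded, so $s_Q\le C(t^{-1/2}+Q\sqrt{\bar\alpha})$.

Finally, let $Y'=\Psi_{T_Q}Y_Q=\Psi_{T_{Q-1}}S(k_{Q-1})$. Then $\rho(Y')\le\rho(Y_Q)$, and (19) gives $\mathbb E\|S(k)-Y'\|^2\le C\bar\alpha$. Lemma 3.1(b) now yields (22). Taking $j=\lfloor k/2\rfloor$ gives (23).

(b) Take $\Omega_1=\mathbf R(\cos\vartheta,\sin\vartheta)$, and $\Omega_i=\mathbf R(1,0)$ for $i\ge2$. Then $\Phi$ is a subspace. On it, define $B_\vartheta=P_\Phi\Gamma B$, with $B$ as in (20). We have
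$$
\Psi_t=e^{-tB_\vartheta},\qquad \mathbb ES(k)=\prod_{l<k}(I-\alpha_lB_\vartheta)S(0),\qquad \operatorname{Res}(S)=\|B_\vartheta(I+B_\vartheta)^{-1}S\|.
$$
The kernel of $B_\vartheta$ is $\mathcal E$. Counting the free parameters in $X^*$, $\lambda^*$ and $Z^*$, its dimension is $(n-1)+1+2$ at $\vartheta=0$, and $(n-2)+0+2$ at $\vartheta=\pi/2$. The zero eigenvalue is semisimple because the flow is bounded.

Hence the $(n+1)$-th smallest eigenvalue modulus vanishes at $\vartheta=0$ and is positive at $\vartheta=\pi/2$. It is continuous in $\vartheta$. For large $k$, some $B_\vartheta$ therefore has an eigenvalue $\mu$ with $|\mu|^2=1/t_k$.

Let $V=col\{x,\lambda,z\}$ be a corresponding complex eigenvector with $\|V\|=1$. Its third block gives $\mu z_i=-\gamma_i(\mathbf L\lambda)_i$. By (20),
$$
0\le\operatorname{Re}\mu=\bar\lambda^T\mathbf L\lambda\le C|\mathbf L\lambda|^2\le C/t_k.
$$
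For large $k$ it follows that $\prod_{l<k}|1-\alpha_l\mu|\ge\prod_{l<k}(1-C\alpha_l/t_k)\ge e^{-2C}$. So one of the choices $S(0)=\operatorname{Re}V$ and $S(0)=\operatorname{Im}V$ gives $\operatorname{Res}(\mathbb ES(k))^2\ge c/t_k$. Jensen's inequality completes the proof. ∎

The second rate also covers the equal gains of [1].

**Theorem 3.9.** Suppose the system is not resonant and (EB) holds. Let $\alpha_k=a(k+1)^{-\theta}$ with $a>0$ and $1/p<\theta\le1$. If $\theta=1$, assume $a\ge1/\beta$, with $\beta$ from Lemma 3.4. Then for every $R$,
$$
\mathbb E\Big[\operatorname{dist}(S(k),\mathcal E)^p\,\mathbf 1\{\max_{l\le k}\|S(l)\|\le R\}\Big]\le C_R\,\alpha_k^{p-1}, \tag{24}
$$
and the excluded event has probability at most $CR^{-p}$. For $\theta=1$, the distance is therefore $O(k^{-(1-1/p)})$ in probability. In that case we also have, for every $\eta>0$,
$$
\operatorname{dist}(S(k),\mathcal E)=O\big(k^{-(1-1/p)}(\log k)^{(1+\eta)/p}\big)\quad\text{almost surely}. \tag{25}
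$$

**Proof.** The probability bound is in Lemma 3.6. Let $I_k$ be the indicator in (24), and put
$$
h_k=\alpha_k^{-(1-1/p)}\|\operatorname{dist}(S(k),\mathcal E)I_k\|_{L^p}.
$$
For all $l$ beyond some $j_0$, we have $\log(\alpha_l/\alpha_{l+1})\le\theta/(l+1)\le\beta\alpha_l$. So $\alpha_j\le e^{\beta t}\alpha_k$ whenever $j_0\le j\le k$ and $t=t_k-t_j$.

Now use (17) and (19), together with $I_k\le I_j$, $\sum_{l=j}^{k-1}\alpha_l^p\le\alpha_j^{p-1}t$ and $1-1/p\le1/2$. This gives
$$
h_k\le C_Re^{-\beta t/2}h_j+Ct^{1/p}e^{\beta t/2}.
$$
Choose $T>0$ with $C_Re^{-\beta T/2}\le1/2$. For each large $k$ there is $j\in[j_0,k)$ with $t\in[T,T+a]$. Then $h_k\le h_j/2+C_R'$. By induction $h_k$ is bounded, which is (24).

Let $\theta=1$. Apply Lemma 3.5 with $Y$ the point of $\mathcal E$ nearest to $S(k)$. It shows that
$$
V_k=\operatorname{dist}(S(k),\mathcal E)^pI_k+C(1+R^p)\sum_{l\ge k}\alpha_l^p
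$$
is a nonnegative supermartingale. By (24), $\mathbb EV_k\le C_Rk^{1-p}$. The maximal inequality gives
$$
\mathbb P\Big(\sup_{k\ge2^q}V_k>2^{q(1-p)}q^{1+\eta}\Big)\le C_Rq^{-1-\eta}.
$$
The Borel–Cantelli lemma yields (25) on the event $\sup_k\|S(k)\|\le R$. Let $R\to\infty$ through the integers. ∎

**Remark 3.10 (problems satisfying the error bound).** Suppose the $f_i$ are convex and piecewise linear-quadratic, and the $\Omega_i$ are polyhedral. By Theorem A.2, there are $\kappa',r_0>0$ such that $\operatorname{dist}(P,\mathcal E)\le\kappa'\|y\|$ whenever $y\in\Gamma\mathcal A(P)$ and $\|y\|\le r_0$.

Take $P=J(S)$ and $y=S-P$, and note that $\|y\|\le\operatorname{dist}(S,\mathcal E)$. This gives (EB) with $\kappa=1+\kappa'$. Neither uniqueness of the solution nor strict complementarity is needed.

**Remark 3.11 (minimax optimality).** No method improves the order $k^{-(1-1/p)}$, even with central access to all observations. This follows from the standard two-point argument for mean estimation [15].

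Take $m=1$, $f_i(x)=x^2/2$, $\Omega_i=\mathbf R$, and $d_i=0$ for $i\ge2$. Let $\delta_1$ be the only noise. In one instance, all observations of $d_1$ are zero. In the other, they are independent and equal $k^{1/p}$ with probability $1/(2k)$, and zero otherwise. In both instances $\mathbb E|\delta_1|^p\le2$, and (EB) holds with the same constants.

The two optimal allocations are $k^{-(1-1/p)}/(2\sqrt n)$ apart. In the second instance, the first $k$ observations all vanish with probability at least $1/2$. Hence any estimate errs by at least half of this distance, with probability at least $1/3$, in one of the two instances.

## 4. Demand Response Management

In the demand response model of [1], the vector $x_i$ is the load profile of aggregator $i$, and $d_i$ is its scheduled generation. Capacity, energy and ramping limits make $\Omega_i$ polyhedral. With convex quadratic or piecewise linear disutilities, Remark 3.10 shows that (EB) holds.

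The experiment in [1] uses positive definite quadratic costs, equal gains, finite-variance noise and $\alpha_k=(k+1)^{-0.6}$. By Theorem 3.9, its squared allocation error is $O(k^{-0.6})$ in probability. The step size $a/(k+1)$ with large $a$ improves this to $O(1/k)$.

**Example 4.1.** Two aggregators with $\Omega_i=[0,1]$ share one unit of load at flat tariffs $f_i(x)=c_ix$. Let $p=2$.

If $c_1\ne c_2$, the optimum is unique. The algorithm of [1] then converges and, with the step size above, attains squared error $O(1/k)$ in probability, although neither cost has any curvature.

If $c_1=c_2$, every feasible split is optimal, and $v=1$ is a free direction. With equal gains, the total load can oscillate forever, by Theorem 3.7(b). With gains $(1,2)$, both convergence and the $O(1/k)$ rate are restored, at no extra cost in communication.

## 5. Conclusions

The SA algorithm of [1] needs neither smoothness, strict convexity nor finite noise variance. Under Assumptions 1–3, its only obstruction to convergence is resonance, which unequal gains remove. Unequal gains give the last-iterate rate (23) on general convex problems. That rate is sharp for this recursion, but we do not claim it is optimal among all algorithms. Under an error bound, the recursion attains the centralized minimax order, with a step constant that depends on the problem. As in [1], the analysis uses a symmetric mean Laplacian and the existence of a multiplier.

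## Appendix

**Theorem A.1** ([16, Chapter II and Théorème 3.1]). Let $\mathcal M$ be a maximal monotone operator on a Euclidean space. The resolvent $J=(I+\mathcal M)^{-1}$ is single-valued and everywhere defined, and both $J$ and $I-J$ are nonexpansive. The set $\mathcal M^{-1}(0)$ is closed and convex. For each $S\in\operatorname{dom}\mathcal M$, the inclusion $\dot S\in-\mathcal M(S)$ has a unique Lipschitz solution on $[0,\infty)$ starting at $S$. It stays in $\operatorname{dom}\mathcal M$, and its speed is at most $\min\{\|y\|:y\in\mathcal M(S)\}$. The distance between two solutions is nonincreasing.

**Theorem A.2** ([17, Proposition 12.30], [18, Proposition 1]). The subdifferential of a proper convex piecewise linear-quadratic function has a graph that is a finite union of convex polyhedra. Suppose the graph of a set-valued map $\mathcal M$ is such a union and $\mathcal M^{-1}(0)\ne\emptyset$. Then there are $\kappa',r_0>0$ with $\operatorname{dist}(P,\mathcal M^{-1}(0))\le\kappa'\|y\|$ whenever $y\in\mathcal M(P)$ and $\|y\|\le r_0$.

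The last inequality is standard. It follows by integration from the $(p-1)$-Hölder continuity of $u\mapsto\|u\|^{p-2}u$, whose constant is $2^{2-p}$.

**Lemma A.3.** In a Euclidean space, for $1<p\le2$,
$$
\|u+v\|^p\le\|u\|^p+p\|u\|^{p-2}\langle u,v\rangle+2\|v\|^p,
$$
where the middle term is zero at $u=0$.
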